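\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MC}{\mathrm{MC}}

\title{Mixing and long-horizon forecasting for trawl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the past of a trawl process reveals about its distant future. Let the autocorrelation function $\rho$ be regularly varying with index $-H$, and let the L\'evy seed have activity index $\gamma$. For equidistant observations and $H>\gamma/2$, we find the exact order of the $\alpha$- and $\beta$-mixing coefficients. Strong mixing fails if $H<\gamma/2$ and, for power laws with $\gamma<2$, also at the critical point $H=\gamma/2$. For a continuous record with infinitely many jumps of diffuse size, we compute the maximal correlation between past and future. For the Gamma trawl it does not decay at all, even under short memory. Finally, for every pure-jump seed with finite variance, the optimal forecast at horizon $h$ explains a fraction $c_H\rho(h)(1+o(1))$ of the variance, with $c_H$ explicit. This is as much as could be explained if the ages of all latent jumps were observed, whereas the usual pairwise forecast explains only $\rho(h)^2$. For count data, a closed-form forecast built from running minima attains the optimum.
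\end{abstract}

\section{Introduction}

In this paper, we determine how strongly the distant future of a trawl process depends on its past, and how much of this dependence a forecaster can use. Trawl processes go back to Wolpert and Taqqu (2005) and Barndorff-Nielsen (2011), and their integer-valued version to Barndorff-Nielsen et al.\ (2014). They combine any infinitely divisible marginal law with a separately chosen autocorrelation function $\rho$. The price is that the law of the future given the past has no tractable form. Bennedsen et al.\ (2023), which is our starting point, meets this obstacle twice. For inference, that paper bounds the dependence, showing that integer-valued trawl processes are strongly mixing with $\alpha_m=O(\rho(m))$. For forecasting, it discards all of the past except the last observation. We ask whether $\rho$ still governs mixing for other marginal laws, and how much is lost by discarding the past.

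The mixing proof of Bennedsen et al.\ (2023) uses the event that past and future share no jump. Norlyk (2026, Remark S4.10) obtains a better constant from the same event. For the Gamma, inverse Gaussian and normal inverse Gaussian models of Leonte and Veraart (2023), this event has probability zero. What is known for such models is mixing in the ergodic sense (Fuchs and Stelzer, 2013) and $\theta$-weak dependence (Curato and Stelzer, 2019), which controls Lipschitz functions of finitely many future values. Partial sums are studied by Doukhan et al.\ (2019), Talarczyk and Treszczotko (2020) and Pakkanen et al.\ (2021). The Gaussian case falls under classical spectral theory (Helson and Sarason, 1967), and Shephard and Yang (2016) derive the exact filter for integer-valued models with an exponential trawl. We are not aware of earlier results on strong mixing of trawl processes with infinite jump activity, or on optimal forecasts of non-Gaussian trawl processes with polynomial memory.

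We make three contributions. First, for a sampled process with $\rho(m)\approx m^{-H}$ and activity index $\gamma$, we prove matching upper and lower bounds of order roughly $m^{\gamma/2-H}$ for the mixing coefficients, and we settle the critical case $H=\gamma/2$ for power laws. Thus the marginal law, which has no effect on the correlations, decides whether the process is mixing and at what rate. The lower bounds rest on a statistic that sums the data along a dyadic tree and clips at every node. Second, for a continuous record and a seed of infinite, diffuse activity, we identify the maximal correlation between past and future. A superposition trawl is then strongly mixing if and only if $\rho(2t)/\rho(t)\to0$. Third, we solve the mean square forecasting problem at long horizons for pure-jump seeds. The sampled past is asymptotically as useful as the ages and sizes of the latent jumps. Conditioning on the last observation captures a vanishing share of the attainable gain, and for $H>1$ so does every linear forecast.

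Section \ref{sec:setup} describes the model. Section \ref{sec:mix} gives the mixing results, Section \ref{sec:forec} the forecasting results, and Section \ref{sec:concl} what remains open. All proofs are in the Appendix.

\section{Trawl processes}\label{sec:setup}

Let $L$ be a homogeneous L\'evy basis on $(0,1]\times\R$. Its values on disjoint sets are independent, and $L(B)$ has the law of $L'_{Leb(B)}$, where $(L'_t)$ is a non-deterministic L\'evy process with Gaussian variance $\sigma^2$ and L\'evy measure $\eta$. The variable $L'=L'_1$ is the \emph{L\'evy seed}. Throughout, $g:[0,\infty)\to(0,1]$ is absolutely continuous, strictly decreasing and integrable. The trawl process is
\[
X_t=L(A_t),\qquad A_t=\{(x,s):s\le t,\ x<g(t-s)\},\qquad t\in\R .
\]
Put $r(t)=Leb(A_0\cap A_t)=\int_t^\infty g(u)du$ and $\rho(t)=r(t)/r(0)$ for $t\ge0$. If $L'$ has finite variance, $\rho$ is the autocorrelation function of $X$.

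We call $(x,s)$ with $x<g(0)$ a \emph{site}. It is \emph{born} at time $s$, \emph{dies} at time $s+g^{-1}(x)$, and belongs to $A_t$ exactly while it is alive. The jumps of $L$ form a Poisson random measure $N$ with intensity $\mu=Leb\otimes\eta$. An atom $z=(x,s,y)$ of $N$ is a \emph{point} of \emph{size} $y$. We call $X$ \emph{count-valued} if $\eta$ is carried by the positive integers, $\int y^2\eta(dy)<\infty$, and $L(B)$ is the total size of the points in $B$. We write $f_1\asymp f_2$ if $f_1/f_2$ is eventually bounded away from $0$ and $\infty$, and $f_1\sim f_2$ if it tends to $1$.

\subsection{The marginal distribution}

The seed enters the mixing rate through the function
\[
\Psi(u)=\sigma^2u^2+\int\min(1,u^2y^2)\,\eta(dy),\qquad u\ge0 .
\]

\begin{assumption}\label{ass:seed}
We have $\E|L'|^\nu<\infty$ for some $\nu>0$, and one of the following holds:
(a) $\Psi$ is regularly varying at infinity with index $\gamma\in(0,2]$;
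(b) $L'$ is compound Poisson, possibly with a drift;
(c) $L'$ is a Gamma variable or a difference of two independent Gamma variables.
In cases (b) and (c), $\Psi$ is slowly varying and we put $\gamma=0$.
\end{assumption}

When $\sigma=0$, the activity index $\gamma$ is the Blumenthal--Getoor index of the seed.

\subsection{The correlation structure}

\begin{assumption}\label{ass:rv}
The function $\rho$ is regularly varying at infinity with index $-H$, where $H>0$.
\end{assumption}

Both long memory ($H<1$) and short memory ($H>1$) are allowed. A \emph{superposition trawl} has $g(u)=\int_0^\infty e^{-\lambda u}\pi(d\lambda)$ for a probability measure $\pi$. In that case $g$ and $r$ are log-convex.

\begin{example}[Gamma trawl]
The superposition trawl $g(u)=(1+u/a)^{-1-H}$, with $a,H>0$, has $\rho(h)=(1+h/a)^{-H}$. Bennedsen et al.\ (2023) select it for bid-ask spreads, with $\hat H=1.70$.
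\end{example}

\section{Mixing properties of trawl processes}\label{sec:mix}

\subsection{Equidistant observations}

A change of time unit preserves our assumptions, so we observe $X$ on $\Z$. Let $\alpha_m$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\sigma(X_k:k\le0)$ and $E'\in\sigma(X_k:k\ge m)$. Let $\beta_m\in[0,1]$ be the total variation distance between the joint law of $(X_k)_{k\le0}$ and $(X_k)_{k\ge m}$ and the product of their laws. Then $2\alpha_m\le\beta_m$; see Bradley (2005).

\begin{theorem}\label{th:mix}
Let Assumptions \ref{ass:seed} and \ref{ass:rv} hold.
\begin{enumerate}
\item[(i)] If $H>\gamma/2$, then $\alpha_m\asymp\beta_m\asymp\rho(m)\Psi(\sqrt m)$.
\item[(ii)] If $H<\gamma/2$, then $\inf_m\alpha_m>0$.
\item[(iii)] Let $H=\gamma/2<1$, and suppose that $\Psi(u)\asymp u^\gamma$ and $\rho(m)\asymp m^{-H}(\log m)^\zeta$. If $\zeta>-1$, then $\inf_m\alpha_m>0$. If $\zeta<-1$, then $\beta_m\to0$.
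\end{enumerate}
\end{theorem}

\begin{example}
For the Gamma trawl, the theorem classifies the usual jump models completely.
\begin{center}
\begin{tabular}{lccc}
\toprule
L\'evy seed & $\gamma$ & Mixing if and only if & Order of $\alpha_m$ and $\beta_m$\\
\midrule
Poisson, negative binomial, Skellam & $0$ & $H>0$ & $m^{-H}$\\
Gamma, variance Gamma & $0$ & $H>0$ & $m^{-H}\log m$\\
Inverse Gaussian & $1/2$ & $H>1/4$ & $m^{1/4-H}$\\
Normal inverse Gaussian & $1$ & $H>1/2$ & $m^{1/2-H}$\\
Stable, tempered stable & $(0,2)$ & $H>\gamma/2$ & $m^{\gamma/2-H}$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

The intuition is that a point which lives for $m$ periods shifts the level of $m$ noisy observations, so it is visible once its size exceeds about $m^{-1/2}$. For $\gamma<2$, the expected number of visible points that span the gap is of order $\rho(m)\Psi(\sqrt m)$. At the critical point the noise grows slowly with the scale. Visible points with lifetime near $2^j$ then occur with probability of order $1/(j\log j)$, and mixing fails because these probabilities are not summable.

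\begin{remark}
Part (iii) does not extend to $\gamma=2$. For a Gaussian seed and the Gamma trawl with $H=1$, the spectral density is bounded away from zero and equals $c\log(1/|\lambda|)$ plus a continuous function. Its logarithm has vanishing mean oscillation, which implies strong mixing (Helson and Sarason, 1967; Sarason, 1975).
\end{remark}

\begin{remark}
If $H>\gamma/2+1+2/\delta$, then $\sum_m\alpha_m^{\delta/(2+\delta)}<\infty$. The central limit theorem of Ibragimov (1962) then applies to any measurable function of $(X_k,\dots,X_{k+K})$ with $2+\delta$ moments, such as a pairwise likelihood score, without a Lipschitz condition.
\end{remark}

For counts we can also give the constants.

\begin{proposition}\label{prop:count}
If $X$ is count-valued and Assumption \ref{ass:rv} holds, then $\alpha_m\sim\beta_m/2\sim\eta(\R)r(m)$.
\end{proposition}

\subsection{Continuous observation}

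Let $\bar\alpha_m$ and $\bar\beta_m$ be the coefficients of $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge m)$, where $t$ is real. Let $\MC_m$ be the supremum of the correlations between square-integrable variables measurable with respect to these two $\sigma$-algebras.

\begin{theorem}\label{th:cont}
Suppose that the non-atomic part of $\eta$ has infinite mass, and let $m>0$.
\begin{enumerate}
\item[(i)] $\MC_m$ is the norm of the integral operator on $L^2(0,\infty)$ with kernel
\[
K_m(u,v)=\frac{|g'(u+v+m)|}{\sqrt{g(u)g(v)}} .
\]
Moreover, $\MC_m/(2\pi)\le\bar\alpha_m\le\MC_m/4$ and $\bar\beta_m=1$.
\item[(ii)] For a superposition trawl, $\bar\alpha_m\to0$ if and only if $\rho(2t)/\rho(t)\to0$ as $t\to\infty$.
\item[(iii)] For the Gamma trawl, $\MC_m=\Gamma(1+H/2)^2/\Gamma(1+H)$ for every $m\ge a$.
\end{enumerate}
\end{theorem}

\begin{example}
Take a Gamma seed and the Gamma trawl with any $H>0$. The process is $\beta$-mixing on every equidistant grid, but it is not even $\alpha$-mixing in continuous time.
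\end{example}

\section{Forecasting trawl processes}\label{sec:forec}

In this section, Assumption \ref{ass:seed} is replaced by the following.

\begin{assumption}\label{ass:jump}
We have $\sigma=0$ and $\kappa_2:=\int y^2\eta(dy)<\infty$. We write $\kappa_1=\E L'$.
\end{assumption}

We measure a forecast $Z$ of $X_h$ by $R_h^2(Z)=1-\E(X_h-Z)^2/\Var(X_h)$. The pairwise forecast of Bennedsen et al.\ (2023) and Leonte and Veraart (2023) is $\E[X_h|X_0]=\rho(h)X_0+(1-\rho(h))\E X_0$. It has $R_h^2=\rho(h)^2$.

Our benchmark is an oracle. Let $\mathcal G^-$ be generated by the restriction of $L$ to the sites that have died by time $0$, together with the variables $V_t=L(A_{-t}\cap A_0)$, $t\ge0$. This $\sigma$-algebra contains the continuous record up to time $0$ and the age and size of every living point. Put $O_h=\E[X_h|\mathcal G^-]$. The variance of $V_n$ is $\kappa_2r(n)$, and the next lemma says that the data recover $V_n$ with an error of smaller order.

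\begin{lemma}\label{lem:rec}
Let Assumptions \ref{ass:rv} and \ref{ass:jump} hold.
\begin{enumerate}
\item[(a)] There are functions $G_n$ of $X_{-n},\dots,X_0$ with $\E(G_n-V_n)^2=o(r(n))$.
\item[(b)] If $X$ is count-valued, one may take $G_n=M_n:=\min(X_{-n},\dots,X_0)$.
\end{enumerate}
\end{lemma}

Part (b) is related to the fact that a long busy period of a heavy-tailed $M/G/\infty$ queue is caused by one long service time; see Daley (2001).

\begin{theorem}\label{th:forec}
Let Assumptions \ref{ass:rv} and \ref{ass:jump} hold. As $h\to\infty$,
\[
R_h^2\big(\E[X_h|X_0,X_{-1},\dots]\big)\sim R_h^2(O_h)\sim c_H\,\rho(h),\qquad c_H=\frac{\Gamma(H+1)\Gamma(H+2)}{\Gamma(2H+2)} .
\]
If $H>1$, the best linear forecast based on $X_0,X_{-1},\dots$ has $R_h^2=O(h\rho(h)^2)=o(\rho(h))$.
\end{theorem}

For counts, the optimum is attained without any filtering.

\begin{theorem}\label{th:min}
Let $X$ be count-valued, with a superposition trawl that satisfies Assumption \ref{ass:rv}. Define
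\[
\hat X_h=\kappa_1\big(r(0)-r(h)\big)+\sum_{n\ge0}\omega_h(n)(M_n-M_{n+1}),\qquad
\omega_h(n)=\frac{r(n+h)-r(n+h+1)}{r(n)-r(n+1)} .
\]
Then $R_h^2(\hat X_h)\sim c_H\rho(h)$.
\end{theorem}

The sum stops at the most recent zero in the data. The forecast assigns ages to the current units as if the last to arrive were always the first to leave, and weights each unit by its chance of surviving $h$ more periods.

\section{Conclusion}\label{sec:concl}

The long-range dependence of a trawl process is carried by the long-lived jumps that can be seen in the data. Identifying these jumps gave the exact mixing rate on a grid, the maximal correlation in continuous time, and the optimal long-horizon forecast.

Some cases remain open. Theorem \ref{th:mix}(iii) does not cover $\zeta=-1$ or general slowly varying corrections. Theorem \ref{th:cont} does not cover infinite activity that is due to atoms of $\eta$ alone. The forecasting results treat the model as known and are asymptotic in the horizon.

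\begin{thebibliography}{99}\small
\bibitem{a1} Barndorff-Nielsen, O. E. (2011). Stationary infinitely divisible processes. \emph{Braz. J. Probab. Stat.} 25, 294--322.
\bibitem{a2} Barndorff-Nielsen, O. E., Lunde, A., Shephard, N. and Veraart, A. E. D. (2014). Integer-valued trawl processes: a class of stationary infinitely divisible processes. \emph{Scand. J. Stat.} 41, 693--724.
\bibitem{a3} Bennedsen, M., Lunde, A., Shephard, N. and Veraart, A. E. D. (2023). Inference and forecasting for continuous-time integer-valued trawl processes. \emph{J. Econometrics} 236; arXiv:2107.03674.
\bibitem{a4} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge Univ. Press.
\bibitem{a5} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\bibitem{a6} Curato, I. V. and Stelzer, R. (2019). Weak dependence and GMM estimation of supOU and mixed moving average processes. \emph{Electron. J. Stat.} 13, 310--360.
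\bibitem{a7} Daley, D. J. (2001). The busy period of the $M/GI/\infty$ queue. \emph{Queueing Syst.} 38, 195--204.
\bibitem{a8} Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.
\bibitem{a9} Doukhan, P., Jakubowski, A., Lopes, S. R. C. and Surgailis, D. (2019). Discrete-time trawl processes. \emph{Stochastic Process. Appl.} 129, 1326--1348.
\bibitem{a10} Fuchs, F. and Stelzer, R. (2013). Mixing conditions for multivariate infinitely divisible processes with an application to mixed moving averages and the supOU stochastic volatility model. \emph{ESAIM Probab. Stat.} 17, 455--471.
\bibitem{a11} Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences. \emph{Theory Probab. Appl.} 22, 411--413.
\bibitem{a12} Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge Univ. Press.
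\bibitem{a13} Helson, H. and Sarason, D. (1967). Past and future. \emph{Math. Scand.} 21, 5--16.
\bibitem{a14} Houdr\'e, C. and Privault, N. (2002). Concentration and deviation inequalities in infinite dimensions via covariance representations. \emph{Bernoulli} 8, 697--720.
\bibitem{a15} Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\bibitem{a16} It\^o, K. (1956). Spectral type of the shift transformation of differential processes with stationary increments. \emph{Trans. Amer. Math. Soc.} 81, 253--263.
\bibitem{a17} Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.
\bibitem{a18} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge Univ. Press.
\bibitem{a19} Leonte, D. and Veraart, A. E. D. (2023). Likelihood-based inference and forecasting for trawl processes: a stochastic optimization approach. arXiv:2308.16092.
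\bibitem{a20} Norlyk, A. (2026). Gaussian quasi-maximum likelihood when the mean and the autocovariances share parameters. arXiv:2612.35247.
\bibitem{a21} Pakkanen, M. S., Passeggeri, R., Sauri, O. and Veraart, A. E. D. (2021). Limit theorems for trawl processes. \emph{Electron. J. Probab.} 26, paper 116.
\bibitem{a22} Sarason, D. (1975). Functions of vanishing mean oscillation. \emph{Trans. Amer. Math. Soc.} 207, 391--405.
\bibitem{a23} Shephard, N. and Yang, J. J. (2016). Likelihood inference for exponential-trawl processes. In \emph{The Fascination of Probability, Statistics and their Applications}. Springer; arXiv:1501.00925.
\bibitem{a24} Talarczyk, A. and Treszczotko, \L. (2020). Limit theorems for integrated trawl processes with symmetric L\'evy bases. \emph{Electron. J. Probab.} 25.
\bibitem{a25} Wolpert, R. L. and Taqqu, M. S. (2005). Fractional Ornstein--Uhlenbeck L\'evy processes and the Telecom process: upstairs and downstairs. \emph{Signal Process.} 85, 1523--1545.
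\end{thebibliography}

\appendix
\section{Mathematical proofs}

Positive constants $c,C$ may depend on the model and change from line to line. We use Potter's bounds and the monotone density theorem (Bingham et al., 1987, Theorems 1.5.6 and 1.7.2). Under Assumption \ref{ass:rv}, the latter gives $hg(h)\sim Hr(h)$. The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$ and $\Psi(tu)\le t^2\Psi(u)$ for $t\ge1$. Put $q(m)=r(m)\Psi(\sqrt m)$.

The \emph{lifespan} $I$ of a site is the interval of integers at which it is alive. The variables $\varepsilon_k=L(\{I=\{k\}\})$ are i.i.d.\ with the law of $L'_{t_0}$, where $t_0=r(0)-2r(1)+r(2)>0$. They are independent of the sequence $(X_k-\varepsilon_k)$.

\begin{lemma}\label{lem:tools}
(a) If $L'$ is symmetric, then $c\min(1,t\Psi(u))\le\E\min(1,u^2(L'_t)^2)\le t\Psi(u)$.

(b) Let $G$ be a bounded function of a Poisson random measure with intensity $\mu$. Suppose that adding a point $z$ changes $G$ by at most $f(z)$, where $f$ is bounded and in $L^2(\mu)$. Then
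\[
\log\E e^{\lambda(G-\E G)}\le\int(e^{\lambda f}-1-\lambda f)\,d\mu,\qquad\lambda>0 .
\]
\end{lemma}

\begin{proof}
(a) A jump larger than $1/u$ in absolute value occurs with probability at most $t\eta(|y|>1/u)$. The rest of $L'_t$ is centred with variance $t(\sigma^2+\int_{|y|\le1/u}y^2\eta(dy))$. This gives the upper bound. Next, write $\E\cos(vL'_t)=e^{-t\psi(v)}$. Since $1-\sin(x)/x\ge\min(1,x^2)/7$, the average of $\psi$ over $[0,u]$ is at least $\Psi(u)/7$. Choose $v\le u$ with $\psi(v)\ge\Psi(u)/7$ and use $1-\cos(vx)\le2\min(1,u^2x^2)$.

(b) We follow Houdr\'e and Privault (2002). Let $\nabla_z$ be the add-one difference. The covariance identity (Last and Penrose, 2017, Theorem 20.2) states that $\Cov(F,G)=\E\int\!\int_0^1\nabla_zF\,P_t\nabla_zG\,dt\,\mu(dz)$, where the $P_t$ are Markov operators. Hence $\Cov(e^{\lambda G},G)\le\E e^{\lambda G}\int f(e^{\lambda f}-1)d\mu$. Divide by $\E e^{\lambda G}$ and integrate in $\lambda$.
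\end{proof}

\subsection{The upper bound in Theorem \ref{th:mix}}

Absorbing a shift into independent smooth noise is a classical device (Gorodetskii, 1977). We apply it in the past and the future at once, which gives the sharp order.

\begin{lemma}\label{lem:upper}
Under Assumption \ref{ass:seed}, $\beta_m\le C\sum_{i\ge0}q(2^im)$ for $m\ge1$. In case (b), also $\beta_m\le2\eta(\R)r(m)$.
\end{lemma}

\begin{proof}
Let $T_n(y)$ be the total variation distance between the laws of $(\varepsilon_k)_{k=1}^n$ and $(\varepsilon_k+y)_{k=1}^n$. Let $\xi,\xi'$ be independent copies of $L'_t$. We first show that
\begin{equation}\label{eq:shift}
\E T_n(\xi-\xi')^2\le Ct\Psi(\sqrt n),\qquad n\ge2,\ t>0 .
\end{equation}

In case (a), remove from $\varepsilon_1$ the jumps with $|y|>1$. This can only increase $T_n$. The characteristic function $\hat p$ of what remains satisfies, for large $u$,
\[
-\log|\hat p(u)|\ge cu^2\Big(\sigma^2+\int_{|y|<1/u}y^2\eta(dy)\Big)\ge\frac c3\big(\Psi(2u)-\Psi(u)\big)\ge u^{\gamma/2}.
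\]
All derivatives of $\log\hat p$ grow at most polynomially, so there is a density $p$ in the Schwartz class. Put $\bar p(x)=|p'(x)|+\sup_{|z-x|\le1}|p''(z)|$. Taylor's formula and $p(x-p'(x)/\bar p(x))\ge0$ give $(p')^2\le2\bar p\,p$. Thus $\sqrt p$ is Lipschitz with derivative in $L^2$, and the squared Hellinger distance between $p$ and $p(\cdot-y)$ is at most $Cy^2$. Squared Hellinger distance is subadditive over products, so $T_n(y)^2\le C\min(1,ny^2)$. Lemma \ref{lem:tools}(a) for the symmetrised seed gives \eqref{eq:shift}.

In case (b), $\E T_n(\xi-\xi')^2\le\PP(\xi\ne\xi')\le2t\eta(\R)$.

In case (c), the form of the Gamma density gives $T_1(y)\le C|y|^\theta$ for some $\theta\in(0,1]$. Hence $T_n(y)\le\min(1,Cn|y|^\theta)$. This bound is continuous and subadditive in $y$, and $\xi-\xi'$ is the sum of its jumps. So $\E T_n(\xi-\xi')\le2t\int\min(1,Cn|y|^\theta)\eta(dy)\le Ct\log n$, while $\Psi(\sqrt n)\asymp\log n$.

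Now fix $S^-=\{-n,\dots,0\}$ and $S^+=\{m,\dots,m+n\}$. For $a,b\ge1$, let $C_{ab}$ be the set of sites whose lifespan contains exactly the last $a$ elements of $S^-$ and the first $b$ elements of $S^+$. These sets partition $A_0\cap A_m$. For one pair $(a,b)$ at a time, replace $\xi=L(C_{ab})$ by an independent copy $\xi'$ in the coordinates in $S^+$. This leads from the joint law of $(X|_{S^-},X|_{S^+})$ to the product law.

Consider one replacement, and condition on everything except $\xi,\xi'$ and $(\varepsilon_k)$. Let $P_y$ and $Q_y$ be the conditional laws of the two vectors when the value $y$ is inserted for $\xi$. By exchangeability, the joint law changes by
\[
\E[P_\xi\otimes Q_\xi-P_\xi\otimes Q_{\xi'}]=\tfrac12\E[(P_\xi-P_{\xi'})\otimes(Q_\xi-Q_{\xi'})].
\]
The total variation distance is therefore at most $\E[T_a(\xi-\xi')T_b(\xi-\xi')]\le\E T_{a+b}(\xi-\xi')^2$. Sum over $(a,b)$ and let $n\to\infty$. In case (b) this gives $2\eta(\R)r(m)$. In general, since $a+b\le|I|$ on $C_{ab}$, it gives
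\[
\beta_m\le C\int_{A_0\cap A_m}\Psi(\sqrt{|I|})\,dLeb .
\]
A lifespan that contains $0$ and has at least $2k$ elements contains $k$ or $-k$, so such sites have measure at most $2r(k)$. Split the integral into the ranges $|I|<2m$ and $2^{i+1}m\le|I|<2^{i+2}m$, $i\ge0$.
\end{proof}

\subsection{Clipped sums and the proof of Theorem \ref{th:mix}}

If $X'$ is an independent copy of $X$, then $X-X'$ is a trawl process with a symmetric seed and with $2\Psi$ in place of $\Psi$. Its coefficient $\alpha_m$ is at most twice that of $X$ (Bradley, 2005, Theorem 5.1). \emph{For the lower bounds we therefore assume that $L'$ is symmetric.}

Let $B$ consist of $n=2^j$ consecutive integers. Repeated halving divides $B$ into \emph{blocks}; a block of \emph{level} $i$ has $2^i$ elements. Given $\tau_0,\dots,\tau_j>0$ with $\tau_i\ge\tau_j$ for all $i$, put
\[
b_i=\tau_i2^{i/2},\qquad p_i=r(2^i)\Psi(2^{i/2}/\tau_i),\qquad [x]_b=\max(-b,\min(x,b)).
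\]
For $x\in\R^B$ define $F_{\{k\}}(x)=[x_k]_{b_0}$. For a block $D$ of level $i\ge1$ with halves $D'$ and $D''$, define
\[
F_D(x)=[F_{D'}(x)+F_{D''}(x)]_{b_i}.
\]
Each $F_D$ is odd, nondecreasing in every coordinate, and $1$-Lipschitz for the $\ell^1$ norm on $\R^D$. For $D$ of level $i$, put $W_D=F_D/b_i\in[-1,1]$, and call $D$ \emph{good} for $x$ if $|W_D(x)|\le1/2$. Let $U_D(x)$ be the number of $k\in D$ such that every sub-block of $D$ containing $k$, including $D$, is good. A site with $I\cap D\ne\emptyset$ has \emph{scale} $l$ in $D$ if $l$ is the least integer with $|I\cap D|\le2^l$.

\begin{lemma}\label{lem:clip}
Let $D$ have level $i$, and let $0\le l\le i$.
\begin{enumerate}
\item[(a)] For a site of scale $l$ in $D$, we have $|F_D(x+y\one_I)-F_D(x)|\le\min(2^l|y|,4b_l)$.
\item[(b)] The sites of scale $l$ in $D$ have measure at most $C2^{i-l}r(2^l)$.
\item[(c)] If $0\le v\le\tau_j/(2\sqrt n)$, then $F_D(x+v)\ge F_D(x)+vU_D(x)$, where $v$ is added to every coordinate.
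\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is the Lipschitz property. For the second, $I\cap D$ meets at most two blocks of level $l$. The value of each changes by at most $2b_l$, and later steps cannot increase the total change.

(b) For $l\le1$ use the bound $2^ir(0)$. For $l\ge2$, the lifespan covers one of the $2^{i-l+2}$ blocks of level $l-2$ in $D$. Each such block is covered by sites of measure $r(2^{l-2}-1)\le Cr(2^l)$.

(c) Use induction on $i$. If $D$ is not good, then $U_D=0$ and monotonicity suffices. If $D$ is good, the argument of the last clipping is at most $b_i/2$ in absolute value. Adding $v$ raises it by at most $2^iv\le b_i/2$. So the last clipping is inactive at both $x$ and $x+v$. The increment is then $v$ if $i=0$, and otherwise it is the sum of the increments of the two halves.
\end{proof}

\begin{lemma}\label{lem:lower}
Put $\Lambda=\sum_{i=0}^j\tau_i^{-2}\sum_{l=0}^i\tau_l^2p_l$. There are $c_0,c\in(0,1)$, not depending on $j$ or $(\tau_i)$, such that $\Lambda\le c_0$ implies $\alpha_{2^j}\ge cp_j$.
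\end{lemma}

\begin{proof}
Take $B^-=\{-n+1,\dots,0\}$, $B^+=\{n,\dots,2n-1\}$ and $V=L(A_{-n+1}\cap A_{2n-1})$. For $-n<k<2n$ write $X_k=Y_k+V$. Then $Y$ is symmetric and independent of $V$. Dividing characteristic functions shows that $Y|_{B^-}$ and $Y|_{B^+}$ have the same law. Hence $\phi(v)=\E W_{B^\pm}(Y+v)$ is the same odd, nondecreasing function for both signs.

For a block $D$ of level $i$, write $Y|_D=\sum_J\xi_J\one_J$, where $J$ runs over the subintervals of $D$. The $\xi_J$ are independent, and $\xi_J$ has the law of $L'_t$ for some $t\le Leb\{I\cap D=J\}$. Also $\E F_D(Y)=0$. The Efron--Stein inequality, Lemma \ref{lem:clip}(a,b) and Lemma \ref{lem:tools}(a) give
\[
\E F_D(Y)^2\le C\sum_{l\le i}2^{i-l}r(2^l)\,b_l^2\,\Psi(2^l/b_l)=C2^i\sum_{l\le i}\tau_l^2p_l .
\]
By Chebyshev's inequality, a given index lies in some block that is not good with probability at most $C\Lambda$. Choose $c_0$ so that $Cc_0\le1/2$. Then $\E U_{B^\pm}(Y)\ge n/2$, and Lemma \ref{lem:clip}(c) with monotonicity yields $|\phi(v)|\ge\frac14\min(1,\sqrt n|v|/\tau_j)$.

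Given $V$, the variables $W_{B^-}(X)$ and $W_{B^+}(X)$ are nondecreasing functions of one finite family of independent variables. By Harris' inequality their conditional covariance is nonnegative. Since they are bounded by $1$,
\[
4\alpha_n\ge\Cov\big(W_{B^-}(X),W_{B^+}(X)\big)\ge\E\phi(V)^2\ge c\min\big(1,r(3n)\Psi(\sqrt n/\tau_j)\big)\ge cp_j .
\]
Here we used Lemma \ref{lem:tools}(a) and $p_j\le\Lambda\le1$.
\end{proof}

We may assume that $\nu<\min(2,2H)$ in Assumption \ref{ass:seed}. Then $\Psi(u)\le Cu^\nu$ on any bounded interval $[0,u_0]$. If all $\tau_i$ equal $\tau$, it follows that
\begin{equation}\label{eq:small}
\sum_{l:\,2^{l/2}\le u_0\tau}p_l\le C\tau^{-\nu}\sum_{l\ge0}r(2^l)2^{l\nu/2}\le C\tau^{-\nu}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:mix}(i) and (ii)]
(i) The function $q$ is regularly varying with negative index. Lemma \ref{lem:upper} and Potter's bounds give $\beta_m\le Cq(m)$. For the lower bound take $\tau_i=\tau(1+\min(i,j-i))$ with $\tau\ge1$. Then $\sum_i\tau_i^{-2}\le4\tau^{-2}$, so
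\[
\Lambda\le4\sum_{l\ge0}(1+l)^2r(2^l)\Psi(2^{l/2}/\tau).
\]
This bound does not depend on $j$, and it tends to $0$ as $\tau\to\infty$ by dominated convergence. Fix $\tau$ so that it is at most $c_0$. Lemma \ref{lem:lower} gives $\alpha_{2^j}\ge c\tau^{-2}q(2^j)$. Monotonicity of $\alpha_m$ and regular variation extend this to all $m$.

(ii) Fix $\epsilon>0$. Let all $\tau_i$ equal the number $\tau$ determined by $p_j=r(n)\Psi(\sqrt n/\tau)=\epsilon$. Then $\tau=n^{1/2-H/\gamma+o(1)}$ grows exponentially in $j$. Since $\gamma/2>H$, Potter's bounds give $u_0$ and $\theta>0$ such that $p_l\le C\epsilon2^{-\theta(j-l)}$ whenever $2^{l/2}>u_0\tau$. With \eqref{eq:small} we get
\[
\Lambda=\sum_{l\le j}(j-l+1)p_l\le C\epsilon+C(j+1)\tau^{-\nu}.
\]
For a small fixed $\epsilon$ and all large $j$, this is at most $c_0$. Hence $\alpha_{2^j}\ge c\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mix}(iii)]
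Here $q(2^l)\asymp l^\zeta$, so Lemma \ref{lem:upper} settles the case $\zeta<-1$. Let $\zeta>-1$. Since $\gamma<2$, we have $\sigma=0$. On a window of length $n=2^j$, let all $\tau_i$ equal
\[
\tau=(Kj^{1+\zeta}\log j)^{1/\gamma},
\]
where $K\ge1$ is fixed in Step 1. If $2^{l/2}>\tau$, then $p_l\le C(1+l)^\zeta\tau^{-\gamma}$. Together with \eqref{eq:small}, this gives, for large $j$,
\begin{equation}\label{eq:crit}
\sum_{l\le j}p_l\le\frac{C}{K\log j},\qquad\max_{l\le j}p_l\le j^{-\theta},\qquad\max_{j/2\le l\le j}p_l\le\frac{C}{j\log j},
\end{equation}
where $C$ and $\theta>0$ do not depend on $K$.

\emph{Step 1: a tail bound.} Let $Y$ be obtained from $X$ by deleting the points in any fixed set that is invariant under $y\mapsto-y$. Let $D$ have level $i$. By Lemma \ref{lem:clip}(a), a point of scale $l$ changes $W_D$ by at most
\[
f(z)=2^{-(i-l)/2}\min(2^{l/2}|y|/\tau,4).
\]
By Lemma \ref{lem:clip}(b), the integral of $f^2$ over the points of scale $l$ is at most $Cp_l$. Moreover, $f>\delta$ forces $i-l<2\log_2(4/\delta)$. Therefore
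\begin{equation}\label{eq:infl}
\int f^2d\mu\le\frac{C}{K\log j},\qquad\mu(f>\delta)\le C\delta^{-2}\sum_{l:\,0\le i-l<2\log_2(4/\delta)}p_l .
\end{equation}
Put $\lambda=64\log j$ and $\delta=\theta/128$. Delete also the points with $f>\delta$, and call the resulting statistic $W'$. It is symmetric. By Lemma \ref{lem:tools}(b), \eqref{eq:crit} and \eqref{eq:infl},
\[
\log\E e^{\lambda W'}\le\lambda^2\int f^2d\mu+e^{\lambda\delta}\mu(f>1/\lambda)\le\frac{C\log j}{K}+Cj^{\theta/2}\lambda^3j^{-\theta}.
\]
Fix $K$ so that this is at most $2\log j$ for large $j$. Markov's inequality then gives
\begin{equation}\label{eq:tail}
\PP(|W_D(Y)|>1/16)\le\mu(f>\delta)+2j^{-2}.
\end{equation}

\emph{Step 2: a test at each scale.} For $D=B$, the bound \eqref{eq:tail} is at most $C/(j\log j)$. Its sum over the levels $i\le j$ is at most $C\sum_lp_l+2(j+1)j^{-2}$, which tends to $0$. Hence $U_B(Y)/n\to1$ in probability. Put $v_j=\tau/(2\sqrt n)$. Lemma \ref{lem:clip}(c) gives $W_B(Y+v_j)\ge W_B(Y)+U_B(Y)/(2n)$. Thus, uniformly in the deleted set,
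\begin{equation}\label{eq:test}
\PP(W_B(X)>1/16)\le\frac{C}{j\log j},\qquad\PP(W_B(Y+v_j)>1/16)\to1 .
\end{equation}

\emph{Step 3: combining the scales.} Let $B_j^\pm$ be the windows in the proof of Lemma \ref{lem:lower}, and put $E_j^\pm=\{W_{B_j^\pm}(X)>1/16\}$. With $n=2^j$, let
\[
\Gamma_j=\big((A_{-n}\cap A_{2n})\setminus A_{-2n}\big)\times(v_j,\infty).
\]
These sets are disjoint, because the points in $\Gamma_j$ are born in $(-2n,-n]$. The inequalities $\frac13(4\Psi(u/2)-\Psi(u))\le\eta(|y|>1/u)\le\Psi(u)$, with $\gamma<2$ and symmetry, show that $\eta((v,\infty))\asymp v^{-\gamma}$ as $v\to0$. So
\[
\mu(\Gamma_j)\asymp\big(r(3n)-r(4n)\big)v_j^{-\gamma}\asymp\frac1{j\log j}.
\]
These terms tend to $0$ and their sum diverges. Given $\epsilon>0$ and $m$, we can therefore choose a finite set of arbitrarily large indices $j$, all with $2^j\ge m$, such that $\Gamma=\bigcup_j\Gamma_j$ has $\epsilon\le\mu(\Gamma)\le2\epsilon$. Put $E^\pm=\bigcup_jE_j^\pm$. By \eqref{eq:test}, $\PP(E^\pm)\le C\epsilon$.

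Let $\Gamma^*$ be the union of $\Gamma$ and its reflection under $y\mapsto-y$, and form $Y$ by deleting the points in $\Gamma^*$. With probability $\mu(\Gamma_j)e^{-2\mu(\Gamma)}$, and independently of $Y$, the set $\Gamma^*$ contains exactly one point and this point lies in $\Gamma_j$. In that case $X\ge Y+v_j$ on both windows $B_j^\pm$. By \eqref{eq:test}, $E_j^-\cap E_j^+$ then has conditional probability at least $1/2$. Summing over $j$ gives
\[
\alpha_m\ge\PP(E^-\cap E^+)-\PP(E^-)\PP(E^+)\ge\tfrac12\epsilon e^{-4\epsilon}-C\epsilon^2 .
\]
For small $\epsilon$ the right side is positive, and it does not depend on $m$.
\end{proof}

\subsection{Continuous observation}

\begin{proof}[Proof of Theorem \ref{th:cont}]
(i) Let $u$ be the age at time $0$ of a site in $A_0$, and let $v$ be the residual lifetime at time $m$ of a site in $A_m$. Under $Leb$, their densities are $g(u)$ and $g(v)$. On $A_0\cap A_m$, their joint density is $|g'(u+v+m)|$. Hence the operator norm is
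\begin{equation}\label{eq:norm}
\|K_m\|=\sup\Big\{\int_{A_0\cap A_m}\phi(u)\psi(v)\,dLeb:\ \int\phi^2g=\int\psi^2g=1\Big\}\le1 .
\end{equation}

\emph{Upper bound.} This step holds for every seed. The past is measurable with respect to $\mathcal G^-$. This $\sigma$-algebra is generated by the image of $L$ under the map that keeps the dead sites and records only $u$ for the sites in $A_0$. In the same way, the future is measurable with respect to the $\sigma$-algebra $\mathcal G^+$ obtained by keeping the sites born after $m$ and recording only $v$ on $A_m$.

By It\^o's (1956) chaos decomposition, $L^2(\sigma(L))$ is the symmetric Fock space over $L^2(Leb)\otimes L^2(\sigma^2\delta_0+y^2\eta(dy))$. The two images are again L\'evy bases with non-atomic control measures. The same theorem therefore identifies $L^2(\mathcal G^\pm)$ with the Fock space over the subspace of functions of the recorded data and the size. Let $\Pi_\pm$ be the projections onto these subspaces. Then $\E[\,\cdot\,|\mathcal G^\pm]$ acts on the $k$th chaos as $\Pi_\pm^{\otimes k}$. Functions in the two subspaces overlap only on $A_0\cap A_m$, so $\|\Pi_-\Pi_+\|=\|K_m\|$ by \eqref{eq:norm}. Thus $\MC_m\le\sup_{k\ge1}\|K_m\|^k=\|K_m\|$. (Dembo et al.\ (2001) use a related decomposition for sums of i.i.d.\ variables.) The bound $\bar\alpha_m\le\MC_m/4$ always holds.

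\emph{Lower bound.} The increment $X_t-X_s$ is $L$ of the sites born in $(s,t]$ minus $L$ of the sites that die in $(s,t]$. Both terms are increments of L\'evy processes. So $X$ has a c\`adl\`ag version that jumps by $y$ at the birth of a point of size $y$ and by $-y$ at its death. Almost surely all these times are distinct.

Let $S$ be the set of $y$ such that neither $y$ nor $-y$ is an atom of $\eta$. Then $\eta(S)=\infty$, and distinct points with sizes in $S$ have distinct absolute sizes. Such a point is alive at time $0$ if and only if its absolute size occurs exactly once among the absolute jumps in $(-\infty,0]$. Hence the past determines the pairs $(u,y)$ of the points in $A_0\times S$. Likewise, the future determines the pairs $(v,y)$ of the points in $A_m\times S$. Under the joint law, the two lists almost surely share a size, because $r(m)\eta(S)=\infty$. Under the product law they almost surely do not. So $\bar\beta_m=1$.

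Take $\phi,\psi$ as in \eqref{eq:norm}, and let $\chi$ be the value of the integral there. Put $S_\epsilon=\{y\in S:|y|>\epsilon\}$ and
\[
Z^-=\eta(S_\epsilon)^{-1/2}\int_{A_0\times S_\epsilon}\phi(u)\,d(N-\mu),\qquad
Z^+=\eta(S_\epsilon)^{-1/2}\int_{A_m\times S_\epsilon}\psi(v)\,d(N-\mu).
\]
These are functions of the past and of the future, with unit variances and correlation $\chi$. Hence $\MC_m\ge\|K_m\|$. As $\epsilon\to0$, the pair is asymptotically Gaussian, by the central limit theorem for compound Poisson vectors. As in Kolmogorov and Rozanov (1960), the events $\{Z^\pm>0\}$ then give $\bar\alpha_m\ge\arcsin(\chi)/(2\pi)$. Taking the supremum over $\phi,\psi$ completes the proof of (i).

(ii) Put $\delta_m=\sup_{t\ge0}r(2t+m)/r(t)$. Taking $\phi=\psi$ proportional to $\one_{(t,\infty)}$ in \eqref{eq:norm} gives $\|K_m\|\ge\delta_m$. By Cauchy--Schwarz, the part $u\le v$ of the integral in \eqref{eq:norm} is at most $(\int\phi(u)^2g(2u+m)du)^{1/2}$, and the part $v\le u$ is bounded in the same way. Log-convexity makes $g(u+t)/g(u)$ nondecreasing in $u$, so $g(u+t)/g(u)\le r(u+t)/r(u)$. Therefore $\delta_m\le\|K_m\|\le2\sqrt{\delta_m}$.

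If $r(2t)/r(t)\to0$, then clearly $\delta_m\to0$. Conversely, suppose $\delta_m\to0$. By log-convexity, $r(t+1)/r(t)$ has a limit. If the limit is less than $1$, then $r(2t)/r(t)\to0$. If it equals $1$, then $\limsup_tr(2t)/r(t)=\limsup_tr(2t+m)/r(t)\le\delta_m$ for every $m$, and the same conclusion follows.

(iii) After a shift of both variables by $a$, the kernel becomes $(1+H)(uv)^{(1+H)/2}(u+v+m-a)^{-2-H}$ on $(a,\infty)^2$. It is dominated by the kernel on $(0,\infty)^2$ with $m-a$ replaced by $0$. That kernel is symmetric and homogeneous of degree $-1$. By Hardy et al.\ (1952, Theorem 319), its norm is
\[
(1+H)\int_0^\infty v^{H/2}(1+v)^{-2-H}dv=\frac{\Gamma(1+H/2)^2}{\Gamma(1+H)} .
\]
Equality follows by testing with $T^{-1/2}\phi(\cdot/T)$, where $\phi$ has compact support in $(0,\infty)$ and $T\to\infty$.
\end{proof}

\subsection{Forecasting}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
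Fix $K\ge4$. Let $B_1$ and $B_2$ be the first and the last $\lceil n/K\rceil$ indices of the window $\{-n,\dots,0\}$. The sites that meet both $B_1$ and $B_2$ without covering the window have measure at most $d_n=r(n-2n/K)-r(n)$. Note that $\lim_K\lim_nd_n/r(n)=0$.

For $\delta\in(0,1)$, call a point \emph{large} if $|y|>\delta$ and its lifespan contains more than $\delta n$ indices of the window. The expected number of large points is $O(r(n))$, by the covering argument of Lemma \ref{lem:clip}(b). Let $Y$ be $X$ minus the sum of $y\one_I$ over the large points. We claim that for any $1$-Lipschitz $\phi:\R\to[-1,1]$ and any $\epsilon'>0$, every sufficiently small $\delta$ satisfies
\begin{equation}\label{eq:lln}
\PP\Big(\Big|\frac1{|B_i|}\sum_{k\in B_i}\phi(Y_k)-\E\phi(X_0)\Big|>\epsilon'\Big)=o(r(n)^2),\qquad i=1,2 .
\end{equation}
Indeed, the mean of the average tends to $\E\phi(X_0)$. A point that is not large changes the average by at most $f(z)=\min(2,|y|)|I\cap B_i|/|B_i|$, and $f\le f_*:=2K\delta$. With $\theta=\min(H,1)/2$, we have
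\[
\int f^2d\mu\le\kappa_2|B_i|^{-2}\sum_{k,k'\in B_i}r(|k-k'|)\le n^{-\theta}
\]
for large $n$. Apply Lemma \ref{lem:tools}(b) with $\lambda=\theta\log(n)/f_*$. Since $e^{\lambda f}-1-\lambda f\le(f/f_*)^2e^{\lambda f_*}$, its right side stays bounded. So the probability in \eqref{eq:lln} is $O(n^{-\theta\epsilon'/(2f_*)})$, which proves the claim.

(a) Fix $\epsilon\in(0,1/2)$ and put $J=\{y:3\epsilon<|y|\le1/\epsilon\}$. Let $m_i(x)$ be the solution $t$ of $|B_i|^{-1}\sum_{k\in B_i}\tanh(x_k-t)=\E\tanh X_0$. It is nondecreasing in $x$, and $m_i(x+v)=m_i(x)+v$. Let $\Omega_n$ be the event that $|m_1(Y)|\le\epsilon$, $|m_2(Y)|\le\epsilon$, and there is at most one large point. By \eqref{eq:lln} with $\phi=\tanh(\cdot\pm\epsilon)$, we can fix $\delta<\epsilon$ so that $\PP(\Omega_n^c)=O(r(n)^2)$. Define
\[
G=m_1(X)\,\one\{2\epsilon<|m_1(X)|\le2/\epsilon,\ |m_2(X)|>\epsilon\},
\]
and let $V^*$ be the total size of the points that cover the window and have size in $J$. All these points are large.

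On $\Omega_n$ there are three cases. First, suppose that there is no large point, or that it misses $B_1$ or $B_2$, or that its size satisfies $|y|\le\epsilon$. Then $G=V^*=0$. Second, if it covers the window and $y\in J$, then $|G-V^*|\le\epsilon$. In all remaining cases, $V^*=0$ and $|G|\le|y|+\epsilon\le2|y|$. Integrating against $\mu$ gives
\[
\E[(G-V^*)^2;\Omega_n]\le r(n)\int\min(\epsilon^2,y^2)\eta(dy)+4r(n)\int_{J^c}y^2\eta(dy)+4\kappa_2d_n .
\]
The contribution of $\Omega_n^c$ is $o(r(n))$ by Cauchy--Schwarz, because $|G|\le2/\epsilon$ and $\E(V^*)^4=O(r(n))$. Finally, $\E(V_n-V^*)^2=r(n)\int_{J^c}y^2\eta(dy)+O(r(n)^2)$. Thus $\limsup_n\E(G-V_n)^2/r(n)$ tends to $0$ as $\epsilon\to0$ and $K\to\infty$. It follows that $G_n=\E[V_n|X_{-n},\dots,X_0]$ has the required property.

(b) Put $e_n=M_n-V_n\ge0$. Since $\PP(X_0=0)>0$, \eqref{eq:lln} with $\phi(x)=\min(1,|x|)$ shows that, for small $\delta$, $Y$ has a zero in each of $B_1$ and $B_2$, outside an event of probability $o(r(n)^2)$. We have $e_n^4\le(X_0-V_n)^2(X_{-n}-V_n)^2$, and the two factors are independent. So $\E e_n^4$ is bounded, and the exceptional event contributes $o(r(n))$ to $\E e_n^2$.

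Among the large points that do not cover the window, let $S_0$ be the total size of those that meet both blocks, and $S_i$ that of those which meet $B_i$ but not the other block. If both zeros exist, then $e_n\le S_0+\min(S_1,S_2)$, so $e_n^2\le2S_0^2+2S_1S_2$. Now $\E S_0^2\le\kappa_2d_n+O(r(n)^2)$ and, by independence, $\E S_1S_2=O(r(n)^2)$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Lemma \ref{lem:upper} gives $\alpha_m\le\beta_m/2\le\eta(\R)r(m)$. Put $n=\lfloor\epsilon m\rfloor$, and consider the events that $X_k>0$ throughout $\{-n,\dots,0\}$ and throughout $\{m,\dots,m+n\}$. By Lemma \ref{lem:rec}(b), each has probability at most $\E M_n^2=O(r(n))$. Both occur if $A_{-n}\cap A_{m+n}$ contains a point. Hence $\alpha_m\ge1-e^{-\eta(\R)r(m+2n)}-O(r(n)^2)$. Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:forec}]
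A fraction $w_h(u)=g(u+h)/g(u)$ of the sites of age $u$ in $A_0$ belongs to $A_h$. The description of $\E[\,\cdot\,|\mathcal G^-]$ in the proof of Theorem \ref{th:cont} therefore gives $O_h=\E X_h+\int_{A_0}w_h(u)\,d(L-\kappa_1Leb)$. Put $w(x)=(x/(1+x))^{1+H}$. Then
\[
\frac{\Var(O_h)}{\kappa_2r(h)}=\frac{hg(h)}{r(h)}\int_0^\infty\frac{g(h+hx)^2}{g(h)g(hx)}dx\longrightarrow H\int_0^\infty w(x)^2x^{-1-H}dx=c_H .
\]
The integrand is at most $g(h+hx)/g(h)$, so Potter's bounds justify the limit. As $\Var(X_h)=\kappa_2r(0)$, we get $R_h^2(O_h)\sim c_H\rho(h)$. For every square-integrable $\mathcal G^-$-measurable $Z$,
\begin{equation}\label{eq:pyth}
R_h^2(Z)=R_h^2(O_h)-\E(O_h-Z)^2/\Var(X_h).
\end{equation}

Given $\epsilon>0$, choose a step function $w^*=\sum_ic_i\one_{[a_i,\infty)}$, with finitely many $a_i>0$, such that $H\int(w-w^*)^2x^{-1-H}dx<\epsilon$. Put $n_i=\lfloor a_ih\rfloor$ and $Z_h=\E X_h+\sum_ic_i(V_{n_i}-\E V_{n_i})$. We have $\Cov(O_h,V_n)=\kappa_2r(n+h)$ and $\Cov(V_n,V_{n'})=\kappa_2r(\max(n,n'))$. Also $H\int_a^\infty w(x)x^{-1-H}dx=(1+a)^{-H}$. Expanding the square gives
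\begin{equation}\label{eq:step}
\frac{\E(O_h-Z_h)^2}{\kappa_2r(h)}\longrightarrow H\int_0^\infty(w-w^*)^2x^{-1-H}dx<\epsilon .
\end{equation}
By Lemma \ref{lem:rec}(a), the limit is unchanged if each $V_{n_i}$ is replaced by $G_{n_i}$. The result is a function of the sampled past, so the conditional mean does at least as well. Since $\epsilon$ is arbitrary, \eqref{eq:pyth} proves the first claim.

For a finite sum $Z=\sum_{k\ge0}c_kX_{-k}$, the variables $\varepsilon_k$ give $\Var(Z)\ge\kappa_2t_0\sum_kc_k^2$. Also $\Cov(X_h,Z)^2\le\kappa_2^2\sum_kc_k^2\sum_{k\ge h}r(k)^2$. Thus the squared correlation of $Z$ and $X_h$ is at most $C\sum_{k\ge h}r(k)^2$. For $H>1$ this is $O(h\rho(h)^2)$, and $h\rho(h)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:min}]
Let $O_h'$ be given by the formula for $\hat X_h$ with $V_n$ in place of $M_n$. The variables $V_n-V_{n+1}$ are independent, and $\omega_h(n)$ is the regression coefficient of $X_h$ on the $n$th of them. So $O_h'$ is the best linear forecast based on $(V_n)_{n\ge0}$, and it does at least as well as $Z_h$. By \eqref{eq:pyth} and \eqref{eq:step}, $\E(O_h-O_h')^2=o(r(h))$. It remains to show that $\|\hat X_h-O_h'\|_2=o(\sqrt{r(h)})$.

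Let $e_n=M_n-V_n$ as before. Then $e_0=0$, and $e_n=0$ eventually because the integers $M_n$ decrease to $0$. Summation by parts gives
\[
\hat X_h-O_h'=\sum_{n\ge1}\big(\omega_h(n)-\omega_h(n-1)\big)e_n .
\]
The number $\omega_h(n)$ is a weighted average of $w_h$ over $[n,n+1]$, and $w_h$ is nondecreasing by log-convexity. Hence $\omega_h$ is nondecreasing, and $\omega_h(n)\le\min(1,g(h)/g(n+1))$.

Apply Minkowski's inequality and Lemma \ref{lem:rec}(b). The terms with $n>\epsilon h$ contribute at most $\sup_{n>\epsilon h}\|e_n\|_2=o(\sqrt{r(h)})$. The others, grouped into ranges $2^i\le n<2^{i+1}$, contribute at most
\[
C\sum_{2^i\le\epsilon h}\frac{g(h)\sqrt{r(2^i)}}{g(2^{i+1})}\le C\,\frac{g(h)\sqrt{r(\epsilon h)}}{g(\epsilon h)}\sim C\epsilon^{1+H/2}\sqrt{r(h)},
\]
because $\sqrt r/g$ is regularly varying with the positive index $1+H/2$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

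\end{document}
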